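\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\KG}{Ku\v{c}era--G\'{a}cs}
\newcommand{\restr}{\mathbin{\upharpoonright}}
\newcommand{\cl}[1]{\mathrm{#1}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\exx}{\overline{\mathrm{ex}}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}

\title{Polynomial-time \KG{} Theorems and Derandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
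Nandakumar, Akhil and Tiwari showed that every infinite sequence can be computed from a polynomial-time random sequence within any constructible superpolynomial time bound. They asked whether polynomial time is enough. We show that the answer depends on derandomization.

If $\cl{prBPP}=\cl{prP}$, the polynomial-time \KG{} theorem \emph{fails}: some computable sequence is not polynomial-time reducible to any polynomial-time random, whatever the oracle use. If $\cl{BPP}=\cl{EXP}$, the theorem \emph{holds}, with polynomial oracle use. Assuming that $\cl{BPE}$ needs circuits of exponential size, we give a necessary and sufficient condition for the theorem with polynomial use. We also prove, with no assumption, that its version for probabilistic polynomial-time encoders and $2^{n^\epsilon}$-time randoms is equivalent to $\cl{BPP}=\cl{EXP}$.

We then determine how much of the theorem survives. If exponentially secure pseudorandom generators exist, every sequence is computable in polynomial time and use from one on which each polynomial-time martingale has polynomially bounded capital, and no single polynomial bound suffices. Finally, one-way functions secure against circuits exist if and only if every sequence can be efficiently encoded, with decoding use $n+o(n)$, into a sequence of polynomial-time dimension one relative to any given oracle.
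\end{abstract}

\section{Introduction}

A random sequence is meant to have no structure that an algorithm can exploit. Ku\v{c}era \cite{Kucera} and G\'acs \cite{Gacs} showed that it can nevertheless carry an arbitrary message. Every sequence $X$ is computable from a Martin-L\"of random $R$, and $n+o(n)$ bits of $R$ suffice for $n$ bits of $X$. The message is hidden in a choice among the many paths on which a universal betting strategy stays bounded. To read it, the decoder runs that strategy.

This makes a feasible version delicate, since no polynomial-time strategy is universal for polynomial time. Continuing Doty's study of resource-bounded decompression \cite{Doty}, Nandakumar, Akhil and Tiwari \cite{NAT} proved that any superpolynomial allowance lets the decoder recover $X$ from a polynomial-time random. They left open the case where the decoder and the gambler have the same resources: \emph{is every sequence polynomial-time reducible to a polynomial-time random, and is there a complexity-theoretic barrier to proving so?}

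Negative results were known for tests that are far stronger than the reduction. Bennett's weakly deep sequences are not truth-table reducible to Martin-L\"of randoms \cite{Bennett}. Book, Lutz and Wagner \cite{BLW} showed that a decidable language which reduces in polynomial time to a Martin-L\"of random is in $\cl{BPP}$. A polynomial-time gambler faces two difficulties that such tests do not. First, it must estimate the probability that the decoder will print a given string. Second, it can afford to think about the first $n$ output bits only after $n^{\epsilon}$ oracle bits have gone by. Those bits act as advice for the decoder, and they can make the string chosen by an ordinary diagonalization certain to appear.

We show that derandomization overcomes both difficulties. In the other direction, we show that a suitable failure of derandomization gives a way of coding in which the decoder never runs a martingale.

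\subsection{Our contributions.}

Our answers to the question are conditional. Unless the oracle use is restricted to be small, this cannot be avoided without separating complexity classes. A proof of the polynomial-time theorem would give $\cl{prBPP}\neq\cl{prP}$, and hence $\cl{P}\ne\cl{NP}$. A refutation covering all reductions of polynomial use would give $\cl{BPP}\neq\cl{EXP}$.

\begin{itemize}
\item \textbf{No polynomial-time \KG{} under derandomization.}
If $\cl{prBPP}=\cl{prP}$, some computable sequence is not polynomial-time reducible to any polynomial-time random (Theorem~\ref{thm:main}). Under this assumption the time bound of \cite{NAT} is therefore optimal. For reductions of polynomial use, the theorem also fails if $\cl{E}$ needs exponential-size circuits infinitely often (Theorem~\ref{thm:H}).

\item \textbf{Polynomial-time \KG{} when derandomization fails.}
Suppose that a probabilistic polynomial-time algorithm prints fixed strings which deterministic polynomial time cannot print with $n^\epsilon$ bits of advice. Then the theorem holds, with polynomial use (Theorem~\ref{thm:key}). This is the case if $\cl{BPP}=\cl{EXP}$. If $\cl{BPE}$ needs exponential-size circuits, the condition is also necessary for the theorem with polynomial use (Theorem~\ref{thm:exact}).

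\item \textbf{An equivalence with $\cl{BPP}=\cl{EXP}$.}
There is a probabilistic polynomial-time encoding of all sequences into $2^{n^\epsilon}$-time randoms, with polynomial-time decoding, if and only if $\cl{BPP}=\cl{EXP}$ (Theorem~\ref{thm:exp}).

\item \textbf{Approximate \KG{} theorems.}
Assuming exponentially secure generators, the capital that must be conceded to polynomial-time martingales is $n^{O(1)}$, and no fixed exponent works (Theorem~\ref{thm:sharp}). The version with an efficient encoder, use $n+o(n)$ and relativized polynomial-time dimension one is equivalent to the existence of one-way functions secure against circuits (Theorem~\ref{thm:owf}).
\end{itemize}

Several ideas come from earlier work. Turning estimated conditional probabilities into a martingale is due to Buhrman, van Melkebeek, Regan, Sivakumar and Strauss \cite{BMRSS}. Nies and Stephan \cite{NS} used oracle bits as coins for a $\cl{BPP}$ algorithm. They showed that polynomial-time randomness is not closed under polynomial-time permutations if $\cl{BPP}$ contains a superpolynomial time class. Lemma~\ref{lem:hard} is the argument of Williams \cite{Williams}, which builds on \cite{IKW}. The trees in Section~\ref{sec:neg} are those of Goldreich, Goldwasser and Micali \cite{GGM}, used for compression as by Je\v{r}\'abek \cite{Jerabek} and Korten \cite{Korten}. The list-decoding step in Section~\ref{sec:key} follows \cite{GL,Trevisan}.

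The closest finite counterpart of our negative results is the work of Milovanov and Vereshchagin \cite{MV} on strings that no simply described efficient sampler explains. One-way functions were first related to polynomial-time dimension by Nandakumar, Pulari, Akhil and Sarma \cite{NPAS}, and Section~\ref{sec:owf} uses the same two tools, generators and inversion.

\section{Preliminaries}

\subsection{Notation}

We write $\Sigma=\{0,1\}$. For a string or sequence $X$, $X[i]$ is its bit at position $i\geq0$, and $X\restr n$ is its prefix of length $n$. The complement of a bit $b$ is $\bar b$, and $\oplus$ is bitwise exclusive or. Strings are read as binary numbers when convenient. Logarithms are to base 2.

A string $y$ of length $2^h$ is viewed as a truth table, and $\CC(y)$ is the least size of a circuit with that table. Other strings are first padded with zeros. A \emph{segment} of $y$ is a substring of some length $2^j$ that starts at a multiple of $2^j$. For a fixed efficient universal prefix-free machine, $K^t(x)$ is the length of the shortest program that prints $x$ in $t(|x|)$ steps.

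The classes $\cl{E}$ and $\cl{BPE}$ are deterministic and bounded-error probabilistic time $2^{O(n)}$. We use the promise-class hypothesis $\cl{prBPP}=\cl{prP}$ in its standard equivalent form: given a circuit and $1^a$, its acceptance probability can be estimated within $1/a$ in deterministic polynomial time.

\section{Polynomial-time randoms and the \KG{} Theorem}

\begin{definition}[Martingales]
A martingale is a function $d:\Sigma^*\to\mathbb{Q}\cap[0,\infty)$ with initial value at most $1$ and with $2d(w)=d(w0)+d(w1)$ for all $w$. It succeeds on $R\in\Sigma^\infty$ if it is unbounded on the prefixes of $R$. We call $R$ $t$-time random if no martingale computable in time $O(t)$ succeeds on it, and polynomial-time random if this holds for all polynomials $t$.
\end{definition}

\begin{definition}[Doty \cite{Doty}]
An oracle machine $M$ computes $X$ from $R$ if $M^R(1^n)=X\restr n$ for all $n$. Its use is the length of the shortest prefix of the oracle that contains all positions queried on input $1^n$.
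\end{definition}

Queries are written in binary, so a polynomial-time reduction need not have polynomial use. We clock all reductions. For some integer $k$, on every oracle and every input $1^n$ with $n\geq2$, the machine prints $n$ bits within $n^k$ steps. For a reduction of polynomial use, we also take the use to be at most $n^k$ on every oracle.

\begin{theorem}[Nandakumar, Akhil and Tiwari \cite{NAT}]
Let $t$ be time-constructible and eventually larger than every polynomial. Every sequence is computable in time $O(t(n))$, with use $n+o(n)$, from a polynomial-time random.
\end{theorem}

Our positive results also provide an efficient encoder.

\begin{definition}[Codes]
A code is a pair $(\Enc,\Dec)$ of oracle machines with polynomial time and use, such that $\Dec$ computes $X$ from $\Enc(X,\rho)$ for all $X,\rho\in\Sigma^\infty$. Here $\Enc(X,\rho)$ is the sequence that $\Enc$ computes from the message $X$ and the coins $\rho$. The code lands in a class $\mathcal{C}$ if, for every $X$, we have $\Enc(X,\rho)\in\mathcal{C}$ for almost every $\rho$.
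\end{definition}

\subsection{Betting on an unlikely event}

We write $\Pr_v$ for probability over a uniformly random oracle extending the string $v$. A run of a polynomial-time reduction on $1^n$ under $\Pr_v$ can be simulated by a circuit of size $\poly(n,|v|)$, which answers each new query beyond $v$ with a fresh random bit. The next lemma turns estimates of such probabilities into bets.

\begin{lemma}[after \cite{BMRSS}]\label{lem:bet}
Let $u,Q\geq1$ be integers. Let $p$ and $\hat p$ be functions on strings of length at least $u$, where $\hat p$ is rational, $0\le p\le 1$ and $2p(v)=p(v0)+p(v1)$. Call $\hat p$ accurate at $v$ if
\[
|\hat p(v)-p(v)|\le \frac{1}{Q\,|v|\,(|v|+1)} .
\]
There is a martingale $d$, equal to $1$ on $\Sigma^{\le u}$ and computable in polynomial time from the values of $\hat p$, with the following property. If $|v|\geq u$, $p(v\restr u)\le 1/Q$, and $\hat p$ is accurate at both one-bit extensions of $v\restr j$ for all $u\le j<|v|$, then $d(v)\geq Q\,p(v)/2$.
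\end{lemma}

\begin{proof}
For $|v|\geq u$ and $b\in\Sigma$, put
\[
d(vb)=d(v)+\tfrac{Q}{4}\bigl(\hat p(vb)-\hat p(v\bar b)\bigr),
\]
unless one of these two numbers is negative. In that case put $d(v0)=d(v1)=d(v)$. This defines a martingale.

Along a string satisfying the hypotheses, we show by induction that $d(v)\geq \frac Q2p(v)+\frac1{2(|v|+1)}$. This is clear at length $u$. Suppose it holds at $v$, and let $j=|v|$. Since $p(vb)-p(v)=\frac12(p(vb)-p(v\bar b))$, for both $b$ the proposed value of $d(vb)$ is at least
\[
\frac Q2p(vb)+\frac1{2(j+1)}-\frac1{2(j+1)(j+2)}=\frac Q2p(vb)+\frac1{2(j+2)} .
\]
So both values are positive, the bet is placed, and the bound persists.
\end{proof}

\begin{remark}\label{rem:sum}
To stop betting at a length $T$, we set $\hat p=0$ beyond $T$. We combine martingales $d_1,d_2,\dots$ by forming $\sum_m d_m/(m(m+1))$. If $d_m(v)=1$ for all $m\geq m_0$, these terms add up to exactly $1/m_0$. So only the martingales that have started betting need to be evaluated.
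\end{remark}

\section{Impossibility of \KG{} for polynomial-time reductions}\label{sec:neg}

\subsection{Hard truth tables that can be recognized}

Derandomization is not known to give an efficient construction of hard truth tables. It does give tables that are hard and easy to recognize.

\begin{lemma}[after Williams \cite{Williams}]\label{lem:hard}
Suppose $\cl{prBPP}=\cl{prP}$. There are a rational $\gamma>0$ and a set $B\in\cl{P}$ such that, for infinitely many $h$, the set $B_h=B\cap\Sigma^{2^h}$ is nonempty and every $y\in B_h$ has $\CC(y)>2^{\gamma h}$.
\end{lemma}

\begin{proof}
By \v{Z}\'ak's hierarchy theorem \cite{Zak}, there is a unary language $A\in\cl{NTIME}(2^n)\setminus\cl{NTIME}(2^{n/2})$. By the PCP theorem of Ben-Sasson and Viola \cite{BV}, $A$ has a verifier with the following properties for large $n$. On input $1^n$ it runs in time $\poly(n)$, tosses at most $2n$ coins, and queries a proof of length $2^{2n}$. If $1^n\in A$, it accepts some proof with probability $1$. Otherwise it accepts every proof with probability at most $1/2$. Let $B$ consist of the proofs accepted with probability $1$. Trying all coins shows that $B\in\cl{P}$.

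Suppose the conclusion fails for $\gamma$. Then for all large $n$ with $1^n\in A$, some member of $B_{2n}$ has a circuit of size $2^{2\gamma n}$. We can decide $A$ by guessing such a circuit, composing it with the verifier, and estimating the acceptance probability within $1/5$. This takes nondeterministic time $2^{O(\gamma n)}\poly(n)$, which is a contradiction for small $\gamma$.
\end{proof}

\subsection{A long block reveals a short one}

To defeat a reduction we place two blocks in $X$. The long block is the unique maximizer of an efficiently computable score. The short block is a function of the long one, and the reduction is unlikely to print it no matter how the oracle begins.

The martingale has no direct way to find either block. It can, however, choose a threshold that the reduction's score rarely reaches, and bet that this threshold will be reached. If that bet is going to lose, then the threshold lies just above the maximum score. It then reveals the long block, and hence the short one, early enough to bet on the short block.

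\begin{theorem}\label{thm:main}
Suppose $\cl{prBPP}=\cl{prP}$. There is a computable $X\in\Sigma^\infty$ that is not polynomial-time reducible to any polynomial-time random.

More precisely, for every polynomial-time reduction $M$ and every integer $c\geq1$, some polynomial-time martingale $d$ succeeds on every $R$ from which $M$ computes $X$. If $M$ has polynomial use, then $d(R\restr n)\geq n^c$ for infinitely many $n$, for each such $R$.
\end{theorem}

\begin{proof}
Take $B$ and $\gamma$ from Lemma~\ref{lem:hard}. Fix $M$, its exponent $k$, and $c$. Let $\beta=\gamma/(C_0kc)$, where $C_0$ is a large constant that does not depend on $M$, $k$ or $c$. For $h\geq1$ define
\[
N=2^h,\qquad u=2^{\lfloor\beta h\rfloor},\qquad L=N+(2N-1)(2u+1),
\]
\[
Q_1=(6u)^{kc+1},\qquad Q_2=(2L)^{kc+1}.
\]
Let $S$ be the last $4u$ bits of $M(1^{6u})$, and let $W$ be the last $L$ bits of $M(1^{2L})$. Both are functions of the oracle. They occupy disjoint positions of the output sequence, since $L\geq6u$.

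\medskip\noindent\textbf{Likely values of the short block.}
Given $w\in\Sigma^u$, we compute a list $\Lambda(w)$ containing every $x$ with $\Pr_w[S=x]\geq1/Q_1$. We build it one bit at a time. Extend each surviving prefix by $0$ and by $1$, and estimate within $1/(3Q_1)$ the probability that $S$ begins with the extension. Keep the extension if the estimate is at least $2/(3Q_1)$. All prefixes of the required strings survive. Each survivor has probability at least $1/(3Q_1)$, so at most $3Q_1$ survive each round. The computation takes time $u^{O(kc)}$.

Define $g:\Sigma^{2u}\to\Sigma^{4u}$ as follows. For $w,i\in\Sigma^u$, let $g(wi)$ be entry number $i$ of $\Lambda(w)$, or $0^{4u}$ if there is no such entry. When $3Q_1\le2^u$, the range of $g$ contains every list $\Lambda(w)$.

Call the strings in $\Sigma^{2u}$ \emph{labels}. A label $z$ expands to a string $\ex_j(z)$ of length $2^j$ by the rules
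\[
\ex_0(z)=z[0],\qquad \ex_{j+1}(z)=\ex_j(z_0)\,\ex_j(z_1),
\]
where $z_0$ and $z_1$ are the two halves of $g(z)$. Any bit of $\ex_h(z)$ is found by applying $g$ a total of $h$ times. So $\CC(\ex_h(z))\le h\,u^{O(kc)}$, which is at most $2^{\gamma h}$ for large $h$, by the choice of $C_0$.

Call $h$ \emph{suitable} if $3Q_1\le2^u$, $B_h$ is nonempty, and no member of $B_h$ is of the form $\ex_h(z)$. Suitability is decidable. By Lemma~\ref{lem:hard}, infinitely many $h$ are suitable.

\medskip\noindent\textbf{The two blocks.}
We read a string $x\in\Sigma^L$ as a table $y\in\Sigma^N$, followed by a flag bit and a label for each of the $2N-1$ segments of $y$. Call $x$ \emph{valid} if $y\in B_h$ and every flagged segment, of length $2^j$ and with label $z$, equals $\ex_j(z)$. An invalid string has score $0$. A valid string with $a$ flags set has
\[
\score(x)=(a+1)2^L+x .
\]
Let $\psi(x)\in\Sigma^{4u}$ be obtained by taking the leftmost of the shortest unflagged segments and concatenating the labels of its two halves. If this is undefined, let $\psi(x)=0^{4u}$. Both $\score$ and $\psi$ are computable in time $\poly(N)$. For suitable $h$ there are valid strings, and exactly one of them, $x^*$, has the maximum score.

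\begin{claim}\label{cl:avoid}
If $h$ is suitable, then $\psi(x^*)\notin\Lambda(w)$ for every $w\in\Sigma^u$.
\end{claim}

\begin{proof}
In $x^*$ every segment of length one is flagged, since otherwise we could flag it and raise the score. The whole table is not flagged, since $h$ is suitable. Hence $\psi(x^*)$ consists of correct labels for the two halves of an unflagged segment. If $\psi(x^*)=g(z)$, we could flag that segment with label $z$ and raise the score. So $\psi(x^*)$ is outside the range of $g$.
\end{proof}

\noindent\textbf{The two bets.}
Fix $w\in\Sigma^u$ and put $\alpha=1/(3Q_2)$. For an integer $\theta$, let $F(\theta)$ be our estimate, within $\alpha$, of $\Pr_w[\score(W)\geq\theta]$. We have $F(0)>2\alpha$ and $F((2N+1)2^L)\le2\alpha$. Binary search, which does not need $F$ to be monotone, finds in time $\poly(N)$ an integer $\theta_w$ with $F(\theta_w-1)>2\alpha\geq F(\theta_w)$. Then
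\begin{equation}\label{eq:threshold}
\Pr\nolimits_w[\score(W)\geq\theta_w]\le1/Q_2
\quad\text{and}\quad
\Pr\nolimits_w[\score(W)\geq\theta_w-1]>0 .
\end{equation}
Let $x_w\in\Sigma^L$ represent the number $(\theta_w-1)\bmod2^L$. We define two events.
\begin{itemize}
\item $\mathcal{E}_1(w)$ is the event $S=\psi(x_w)$ if $\psi(x_w)\notin\Lambda(w)$, and is empty otherwise.
\item $\mathcal{E}_2(w)$ is the event $\score(W)\geq\theta_w$.
\end{itemize}
By construction, $\Pr_w[\mathcal{E}_i(w)]\le1/Q_i$ for $i=1,2$.

\begin{claim}\label{cl:two}
Let $h$ be suitable. If $S=\psi(x^*)$ and $W=x^*$ on the oracle $R$, then $R$ belongs to $\mathcal{E}_1(R\restr u)$ or to $\mathcal{E}_2(R\restr u)$.
\end{claim}

\begin{proof}
Put $w=R\restr u$. By \eqref{eq:threshold}, the maximum score is at least $\theta_w-1$. If it is at least $\theta_w$, then $\mathcal{E}_2(w)$ occurs. Otherwise $\score(x^*)=\theta_w-1$, so $x_w=x^*$. By Claim~\ref{cl:avoid}, $\mathcal{E}_1(w)$ then occurs.
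\end{proof}

For $i=1,2$, apply Lemma~\ref{lem:bet} with $Q=Q_i$ and $p(v)=\Pr_v[\mathcal{E}_i(v\restr u)]$. Estimates that are accurate everywhere can be computed in time $\poly(N,|v|)$. Call the resulting martingale $d_{h,i}$, and put
\[
d=\sum_{h\geq1}\frac{d_{h,1}+d_{h,2}}{2h(h+1)} .
\]
At a string $v$, only those $h$ with $u<|v|$ have started betting. There are $O(\log|v|)$ of them, and each has $N\le(2|v|)^{1/\beta}$. So $d$ is computable in polynomial time.

Suppose $R\in\mathcal{E}_i(R\restr u)$. This event is determined by a finite prefix of the oracle, so $p(R\restr T)=1$ for some $T$. Hence
\begin{equation}\label{eq:gain}
d(R\restr T)\geq \frac{Q_i}{4h(h+1)},
\end{equation}
and the right side tends to infinity with $h$. If $M$ has polynomial use, we may take $T=(6u)^k$ when $i=1$ and $T=(2L)^k$ when $i=2$. The right side of \eqref{eq:gain} is then at least $T^c$ for large $h$.

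\medskip\noindent\textbf{Constructing $X$.}
Go through all triples $(M,k,c)$, visiting each infinitely often. At each visit, search for a suitable $h$ for which $2u$ exceeds the length of the prefix built so far. Extend the prefix to length $2L$ by writing $\psi(x^*)$ at positions $[2u,6u)$, $x^*$ at positions $[L,2L)$, and zeros elsewhere. The resulting sequence $X$ is computable. If $M$ computes $X$ from $R$, then Claim~\ref{cl:two} applies for infinitely many $h$, and \eqref{eq:gain} completes the proof.
\end{proof}

Each visit can extend an arbitrary prefix. So, under the same assumption, the sequences that are polynomial-time reducible to polynomial-time randoms form a meager set.

\subsection{Impossibility from circuit lower bounds}

We next obtain the failure from a hypothesis that need hold only infinitely often, and that allows advice. We prove a converse in Section~\ref{sec:key}.

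\begin{definition}
Hypothesis {\rm(H)} states that for every $b$ there is a polynomial-time function $f$ such that $\CC(f(a))>|a|^b$ for infinitely many strings $a$.
\end{definition}

Suppose that a language in $\cl{E}$ needs circuits larger than $2^{\epsilon h}$ for infinitely many input lengths $h$. Then (H) holds: let $f$ map the number $h$, padded to length $\lfloor2^{\epsilon h/b}\rfloor$, to the truth table at length $h$.

\begin{theorem}[Sudan, Trevisan and Vadhan \cite{STV}; Umans \cite{Umans}]\label{thm:tools}
There are a constant $b_0$ and a polynomial-time algorithm that maps a table $y$ and $1^s$, where $s\geq\log|y|$, to a table $\hat y$ and a nonempty list $\mathcal{R}$ of $s$-bit strings. If $s$ is large and $\CC(y)>s^{b_0}$, then:
\begin{enumerate}
\item every circuit of size $s$ differs from $\hat y$ on more than $1/4$ of the positions;
\item for every circuit of size $s$, the acceptance probabilities on $\mathcal{R}$ and on uniform input differ by at most $1/s$.
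\end{enumerate}
\end{theorem}

The list $\mathcal{R}$ cannot be trusted on tests that read all of $\hat y$. We therefore compare tables only at sampled positions. The advice that the martingale needs is written into $X$, so that the reduction itself delivers it.

\begin{theorem}\label{thm:H}
If {\rm(H)} holds, then some sequence is not computable from any polynomial-time random by a reduction with polynomial time and use.
\end{theorem}

\begin{proof}
Fix a reduction $M$ with exponent $k$. For $m\geq2$ let
\[
u=m^{4k},\qquad n=m^4+4u,\qquad T=n^k,\qquad Q=m^3,\qquad s=T^{C_1},
\]
where $C_1$ is a large absolute constant. For $|v|\geq T$, let $S(v)$ be the last $4u$ bits of $M^v(1^n)$. Since $s$ is polynomial in $m$, (H) gives a function $f$ with $\CC(f(a))>s^{b_0}$ for infinitely many $a$, where $m=|a|$.

Take such an $a$ with $m$ large, and apply Theorem~\ref{thm:tools} to $f(a)$. Write $|\hat y|=2^h$. Both $h$ and $\log|\mathcal{R}|$ are $O(\log m)$. Put $\delta=1/(4h)$ and $J=2Qh$.

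\medskip\noindent\textbf{The tree.}
A tuple $\sigma=(r_0,\dots,r_{J-1})$ of members of $\mathcal{R}$ defines a map $g_\sigma:\Sigma^{2u}\to\Sigma^{4u}$ by $g_\sigma(wi)=S(w\,r_{i\bmod J})$, for $w,i\in\Sigma^u$. Given tuples $\sigma_1,\sigma_2,\dots$, define for labels $z,z_0,z_1\in\Sigma^{2u}$
\[
\ex_0(z)=z[0],\qquad \exx_j(z_0z_1)=\ex_j(z_0)\,\ex_j(z_1),\qquad \ex_{j+1}=\exx_j\circ g_{\sigma_{j+1}} .
\]
Only the first $T$ bits of each $r_i$ matter, and $h,J\le T$. So for $j\le h$, a given bit of these expansions is computed by a circuit of size $T^{O(1)}$, with an absolute constant in the exponent.

Call $(\sigma_1,\dots,\sigma_j)$ \emph{adequate} if every segment of $\hat y$ of length $2^j$ is within relative Hamming distance $j\delta$ of some $\ex_j(z)$. The empty sequence is adequate. By Theorem~\ref{thm:tools}(1), no sequence of length $h$ is adequate. Fix an adequate sequence of maximum length $j<h$.

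Let $y'$ be a segment of length $2^{j+1}$. For $x\in\Sigma^{4u}$, let $\phi_{y'}(x)$ be the probability that $\exx_j(x)$ and $y'$ differ on at most a fraction $(j+\frac12)\delta$ of $m$ independent uniform positions. This is a binomial sum, computable in time $\poly(m)$. By Hoeffding's inequality, for large $m$,
\begin{equation}\label{eq:phi}
\phi_{y'}(x)\geq\tfrac12 \ \text{ if the distance is at most } j\delta,\qquad
\phi_{y'}(x)\le\tfrac1{4Q}\ \text{ if it exceeds } (j+1)\delta .
\end{equation}
For $|v|\le T$, let $p_{y'}(v)$ be the average of $\phi_{y'}(S(vr))$ over uniform $r\in\Sigma^s$. Let $\hat p_{y'}(v)$ be the average over $r\in\mathcal{R}$. For each fixed choice of the $m$ positions, the outcome of the comparison is computed from $r$ by a circuit of size at most $s$. Averaging over the positions gives
\begin{equation}\label{eq:fool}
|p_{y'}(v)-\hat p_{y'}(v)|\le 1/s\le 1/(QT(T+1)).
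\end{equation}

\begin{claim}
Some segment $y'$ of length $2^{j+1}$ has $p_{y'}(w)\le1/Q$ for all $w\in\Sigma^u$.
\end{claim}

\begin{proof}
Suppose not. By \eqref{eq:fool}, every $y'$ then has a $w$ with $\hat p_{y'}(w)\geq3/(4Q)$. By \eqref{eq:phi}, at least a fraction $1/(2Q)$ of the strings $r\in\mathcal{R}$ put $\exx_j(S(wr))$ within distance $(j+1)\delta$ of $y'$. A random tuple of length $J$ misses all these strings with probability at most $e^{-h}$. There are fewer than $2^h$ such segments, so one tuple $\sigma_{j+1}$ serves all of them. This gives a longer adequate sequence, a contradiction.
\end{proof}

Fix such a $y'$. By adequacy, labels for its two halves form a string $x^*$ with $\phi_{y'}(x^*)\geq1/2$.

\medskip\noindent\textbf{Delivering the advice.}
A \emph{header} is a string of length $m^4$. It consists of $m$ arbitrary bits, the string $a$, and a padded description of $j$, of the position of $y'$, and of $\sigma_1,\dots,\sigma_j$. We describe members of $\mathcal{R}$ by their indices. This takes $O(m^3\log^3m)$ bits, so it fits.

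The martingale $d_m$ waits for $u$ oracle bits and computes $M(1^{m^4})$ from them. If the result is not formatted as a header, it never bets. Otherwise it reconstructs $\hat p_{y'}$ and bets until length $T$ as in Lemma~\ref{lem:bet}. This takes time $\poly(m)$, so $d=\sum_md_m/(m(m+1))$ is a polynomial-time martingale.

Suppose that $X$ begins with the header above followed by $x^*$, and that $M$ computes $X$ from $R$. Then $p_{y'}(R\restr u)\le1/Q$ and $p_{y'}(R\restr T)\geq1/2$. By \eqref{eq:fool} and Lemma~\ref{lem:bet}, $d(R\restr T)\geq m^2/(4(m+1))$. The first $m$ bits of the header are free. So we can build $X$ by finite extensions, doing this for every $M$ and infinitely many $m$.
\end{proof}

\section{A Polynomial-time \KG{} Theorem from keys}\label{sec:key}

The decoder has one advantage over the martingale, which is that it can use later bits of the oracle as coins. We use these coins to compute a secret key, and we use the key to mask the message.

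Throughout this section, $\mathcal{T}$ is either the class $\poly$ of polynomial time bounds or the class $2^{O(n^c)}$ for a fixed integer $c\geq1$.

\begin{definition}[Keys]
A key is a family of strings $z_n\in\Sigma^n$, indexed by the powers of two, such that some probabilistic polynomial-time algorithm prints $z_n$ on input $1^n$ with probability at least $2/3$. It is hard for $\mathcal{T}$ if there is an $\epsilon>0$ such that, for every $t\in\mathcal{T}$, we have $K^t(z_n)\geq n^\epsilon$ for all large $n$.
\end{definition}

\begin{theorem}[Guruswami and Sudan \cite{GS}; see also \cite{STV}]\label{thm:list}
There are polynomial-time computable maps $C_n:\Sigma^n\to\Sigma^{2^\ell}$, with $\ell=O(\log n)$, that have the following property. Given a word $\chi$, a deterministic polynomial-time algorithm lists all $z$ such that $C_n(z)$ agrees with $\chi$ on at least a fraction $\frac12+\frac1{2n}$ of the positions.
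\end{theorem}

\begin{theorem}\label{thm:key}
If some key is hard for $\mathcal{T}$, then there is a code that lands in the class of sequences that are $t$-time random for all $t\in\mathcal{T}$.
\end{theorem}

\begin{proof}
By repetition, we may assume that an algorithm $A$ prints $z_n$ with error probability at most $2^{-n}$, using $n^k$ coins. Choose an integer $q\geq2$ with $1/q<\epsilon$, and put
\[
m_i=2^{(qk+1)^i},\qquad n_i=m_i^q .
\]

\noindent\textbf{Encoding.}
Stage $i$ encodes the next $m_i$ bits of $X$ by Algorithm~\ref{alg:enc}.

\begin{algorithm}[h]
\caption{Stage $i$ of the encoder, with $n=n_i$}\label{alg:enc}
\begin{algorithmic}[1]
\State Draw $r\in\Sigma^{n^k}$ uniformly and set $z\gets A(1^n;r)$
\For{each of the next $m_i$ bits $x$ of $X$}
\State Draw $j\in\Sigma^\ell$ uniformly
\State Write $j$, and then write the bit $x\oplus C_n(z)[j]$
\EndFor
\State Write $r$
\end{algorithmic}
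\end{algorithm}

\noindent\textbf{Decoding.}
The decoder reads $r$ at the end of the stage, recomputes $z$, and removes the masks. This is correct even when $A$ errs. The parameters of each stage are polynomial in those of the previous stage, so both machines have polynomial time and use.

\medskip\noindent\textbf{Randomness.}
Fix $X$ and a martingale $d$ with running time in $\mathcal{T}$. For an integer $\kappa\geq1$, let $d_\kappa$ follow $d$ until the capital first reaches $2^\kappa$, and stay constant afterwards.

Let $w$ be a string that can precede an index $j$ in stage $i$. Stage $i-1$ has length $O(n_{i-1}^k)=o(m_i)$. Hence $|w|+\ell=O(m_i\log n)$, which is both $o(n^\epsilon)$ and $o(n)$, where $n=n_i$. The normalized stakes
\[
\beta_j=2^{-\kappa}\bigl(d_\kappa(wj0)-d_\kappa(wj)\bigr)
\]
lie in $[-1,1]$.

\begin{claim}\label{cl:key}
For all large $i$, and for all $\kappa$ and all such $w$, we have $\bigl|\Ex_j\,\beta_j(-1)^{C_n(z_n)[j]}\bigr|\le1/n$.
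\end{claim}

\begin{proof}
If $\kappa\geq n$, then $|\beta_j|\le2^{|w|+\ell-\kappa}\le1/n$. So let $\kappa<n$, and suppose that the bound fails.

For $\theta\in[-1,1]$, let $\chi_\theta[j]$ be $0$ if $\beta_j>\theta$, and $1$ otherwise. The average of $(-1)^{\chi_\theta[j]}$ over uniform $\theta$ is $\beta_j$. So for some $\theta$, either $\chi_\theta$ or its complement agrees with $C_n(z_n)$ on at least a fraction $\frac12+\frac1{2n}$ of the positions.

Given the stakes, $\chi_\theta$ is determined by its number of zeros. We can therefore describe $z_n$ by $w$, $n$, $\kappa$, that number, a sign, and an index in the list of Theorem~\ref{thm:list}. This takes $|w|+O(\log n)<n^\epsilon$ bits. Recovering $z_n$ needs $\poly(n)$ evaluations of $d$ on strings of length at most $n$. So the running time lies within a fixed bound in $\mathcal{T}$. For large $i$ this contradicts the hardness of the key.
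\end{proof}

Take a large $i_0$, and condition on the output $w_0$ of the earlier stages. Consider the ideal process in which every stage $i\geq i_0$ uses $z_{n_i}$ in place of $A(1^{n_i};r)$. It differs from the real process with probability at most $\sum_{i\geq i_0}2^{-n_i}$.

In the ideal process, each bit of an index $j$ or of $r$ is uniform and independent of everything written before it. These bits do not change the expected value of $d_\kappa$. By Claim~\ref{cl:key}, each masked bit raises the expected value by at most $2^\kappa/n_i$. Markov's inequality now bounds the probability that $d$ ever reaches $2^\kappa$ by
\[
2^{|w_0|-\kappa}+\sum_{i\geq i_0}m_i/n_i .
\]
Letting $\kappa\to\infty$, we see that $d$ succeeds on the real output with probability at most $\sum_{i\geq i_0}(m_i/n_i+2^{-n_i})$. This tends to $0$ as $i_0\to\infty$. There are only countably many martingales to consider, so the theorem follows.
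\end{proof}

\begin{corollary}\label{cor:bppexp}
If $\cl{BPP}=\cl{EXP}$, then for every $c$ there is a code that lands in the $2^{n^c}$-time randoms. In particular, every sequence is then computable from a polynomial-time random in polynomial time and use.
\end{corollary}

\begin{proof}
Let $t(n)=2^{n^{c+1}}$, and let $z_n$ be the first $n$-bit string with $K^t(z_n)\geq n$. Its bits are computable from $1^n$ in $\cl{EXP}$, and hence in $\cl{BPP}$. So $(z_n)$ is a key that is hard for $2^{O(n^c)}$.
\end{proof}

\subsection{A necessary and sufficient condition}

Theorems~\ref{thm:H} and~\ref{thm:key} are converses of each other once hard truth tables can be printed probabilistically.

\begin{theorem}\label{thm:exact}
Suppose that, for some $\epsilon>0$, a language in $\cl{BPE}$ needs circuits of size $2^{\epsilon h}$ at all large input lengths $h$. Then the following are equivalent.
\begin{enumerate}
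\item Every sequence is computable from a polynomial-time random in polynomial time and use.
\item Hypothesis {\rm(H)} is false.
\item Some key is hard for $\poly$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:H} shows that (1) implies (2), and Theorem~\ref{thm:key} shows that (3) implies (1).

Assume (2). There is then a $b$ such that every polynomial-time $f$ has $\CC(f(a))\le|a|^b$ for all but finitely many $a$. Let $z_n$ be the truth table of the given language at length $\log n$. This is a key, and $\CC(z_n)\geq n^\epsilon$ for large $n$.

Put $\eta=\epsilon/(2b)$, and suppose that $K^t(z_n)<n^\eta$ for some polynomial $t$ and infinitely many $n$. Pad each such program to a string $a$ of length $\lceil n^\eta\rceil$. Running the universal machine on the prefixes of $a$ recovers $z_n$ in time $\poly(|a|)$. So $\CC(z_n)\le\lceil n^\eta\rceil^b<n^\epsilon$ for infinitely many $n$, a contradiction. Hence the key is hard for $\poly$.
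\end{proof}

\begin{remark}
The assumption of Theorem~\ref{thm:exact} holds if $\cl{NP}\subseteq\cl{BPP}$. Indeed, the polynomial hierarchy then lies in $\cl{BPP}$, so we can find the first table that needs size $2^{h/2}$. In particular, the assumption holds if $\cl{P}=\cl{NP}$, when (1) is false, and also if $\cl{BPP}=\cl{EXP}$, when (1) is true.
\end{remark}

\section{\KG{} for exponential-time randoms}

We now prove a converse to Corollary~\ref{cor:bppexp}. It matters here that the encoder is efficient. An efficient encoder cannot look far ahead in $X$, and its output is samplable, so derandomization on average is enough.

\begin{theorem}[Impagliazzo and Wigderson \cite{IW}; see also \cite{TV,OS}]\label{thm:IW}
Suppose $\cl{BPP}\ne\cl{EXP}$. Let a probabilistic polynomial-time sampler print a circuit on input $1^m$, and let $\eta,c>0$. There is a generator with seed length at most $m^\eta$, computable in time $2^{O(m^\eta)}$, with the following property for infinitely many $m$. The probability that the sampled circuit distinguishes the generator's output from uniform with advantage $1/10$ is less than $m^{-c}$.
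\end{theorem}

\begin{lemma}\label{lem:est}
Suppose $\cl{BPP}\ne\cl{EXP}$. Let a probabilistic polynomial-time sampler print a list of circuits on input $1^m$, and let $\eta,c>0$. There is a deterministic estimator, running in time $2^{O(m^\eta)}$ given $m$ and a circuit, with the following property for infinitely many $m$. With probability at least $1-m^{-c}$, it estimates the acceptance probability of every circuit on the list within $m^{-c}$.
\end{lemma}

\begin{proof}
We may take $c$ to be an integer. Put $\alpha=m^{-c}/2$. For a circuit $C$ and a multiple $\theta\in[0,1]$ of $\alpha$, let $C_\theta$ run $C$ on $10/\alpha^2$ independent inputs, and accept if at least a fraction $\theta$ of the runs accept. Let $p$ be the acceptance probability of $C$. By Chebyshev's inequality, $C_\theta$ accepts with probability at least $0.9$ if $\theta\le p-\alpha$, and at most $0.1$ if $\theta\geq p+\alpha$.

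Our estimate is the largest $\theta$ for which $C_\theta$ accepts at least half of the generator's outputs. It is within $2\alpha$ of $p$ unless some $C_\theta$ is a distinguisher. There are only polynomially many pairs $(C,\theta)$. So it suffices to apply Theorem~\ref{thm:IW}, with a larger exponent, to the sampler that prints $C_\theta$ for a random pair.
\end{proof}

\begin{theorem}\label{thm:exp}
The following are equivalent.
\begin{enumerate}
\item $\cl{BPP}=\cl{EXP}$.
\item For every $c$, some code lands in the $2^{n^c}$-time randoms.
\item For some $\epsilon>0$, some code lands in the $2^{n^\epsilon}$-time randoms.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:bppexp}, it remains to show that (3) implies (1). Suppose $\cl{BPP}\ne\cl{EXP}$. Fix $\epsilon>0$ and a code whose two machines have exponent $k$. For $m\geq2$ let
\[
q=\lceil7\log m\rceil,\qquad n=m^k+q,\qquad T=n^k,\qquad Q=m^5 .
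\]
For $\sigma\in\Sigma^{\lfloor\log m\rfloor}$ and $x\in\Sigma^q$, let $X_{\sigma,x}$ begin with $\sigma$, have $x$ at positions $[m^k,n)$, and be zero elsewhere. Define
\[
p_x(v)=\Pr\nolimits_v[\Dec(1^n)\text{ ends in }x],\qquad
\bar p_{\sigma,x}=\Ex_\rho\;p_x\bigl(\Enc(X_{\sigma,x},\rho)\restr m\bigr).
\]
The first $m$ bits of the encoding do not depend on $x$. Hence $\sum_x\bar p_{\sigma,x}=1$ for every $\sigma$.

Each of these numbers is the acceptance probability of a polynomial-size circuit, which we construct in a fixed way from its parameters. Consider the following sampler. For each of the polynomially many pairs $(\sigma,x)$, it lists the circuit for $\bar p_{\sigma,x}$ and draws coins $\rho$. It then lists the circuits for $p_x(v)$, where $v$ ranges over the one-bit extensions of $\Enc(X_{\sigma,x},\rho)\restr j$ for $m\le j<T$.

Apply Lemma~\ref{lem:est} with $\eta<\epsilon$, and with $c$ so large that $m^{-c}$ is below both $2^{-q}$ and $1/(QT(T+1))$. Call $m$ \emph{good} if the conclusion of the lemma holds at $m$.

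Let $x(\sigma)$ be the first $x$ that minimizes the estimate of $\bar p_{\sigma,x}$. Let $d_{m,\sigma}$ be the martingale of Lemma~\ref{lem:bet} for the estimates of $p_{x(\sigma)}$, betting from length $m$ to length $T$. Let $d_m$ be its average over $\sigma$, with $d_1=1$, and put $d=\sum_md_m/(m(m+1))$. On strings of length $j$, this martingale is computable in time $\poly(j)\,2^{O(j^\eta)}=O(2^{j^\epsilon})$.

Suppose $m$ is good. The circuits for $\bar p_{\sigma,x}$ are always on the list, so all their estimates are within $2^{-q}$. Therefore $\bar p_{\sigma,x(\sigma)}\le3\cdot2^{-q}\le3m^{-7}$. Let $R=\Enc(X_{\sigma,x(\sigma)},\rho)$. By Markov's inequality, $p_{x(\sigma)}(R\restr m)\le1/Q$ except with probability $3/m^2$. The estimates along $R$ are accurate except with probability $1/m^2$. Also $p_{x(\sigma)}(R\restr T)=1$. So with probability at least $1-4/m^2$,
\[
d(R\restr T)\geq\frac{Q}{2m^2(m+1)}\geq \frac{m^2}{4}.
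\]

We build $X$ by finite extensions. At each step, choose a good $m$ for which $\lfloor\log m\rfloor$ exceeds the current length. Pad the current prefix to a string $\sigma$ of length $\lfloor\log m\rfloor$, and extend it to $X_{\sigma,x(\sigma)}\restr T^k$. This fixes the first $T$ bits of the encoding as a function of $\rho$. By the Borel--Cantelli lemma, $d$ succeeds on $\Enc(X,\rho)$ almost surely. Thus (3) fails.
\end{proof}

\section{One-way functions and approximate \KG{} Theorems}\label{sec:owf}

Theorem~\ref{thm:main} concedes polynomial capital to the martingales. We now show that, under a cryptographic assumption, nothing more need be conceded.

In this section, one-way functions and pseudorandom generators are secure against polynomial-size circuits at all large lengths. A generator is a polynomial-time function $G$ that maps $\kappa$ bits to $\kappa+1$ bits. Generators exist if and only if one-way functions do \cite{HILL}. We call $G$ \emph{exponentially secure} if, for some $\gamma>0$ and all large $\kappa$, no circuit of size $2^{\gamma\kappa}$ distinguishes its output from uniform with advantage $2^{-\gamma\kappa}$.

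The usual iteration stretches $G$ to any output length $b$ in time $\poly(\kappa,b)$. It loses a factor $b$ in advantage and an additive $\poly(\kappa,b)$ in circuit size. We also write $G$ for the stretched generator.

\subsection{Nested masks}

We mask the message with a seed, and mask that seed with a shorter one, and so on. A martingale then learns nothing until only those seeds remain that it can break.

To encode $x\in\Sigma^b$, put $h=\lfloor\frac12\log b\rfloor$ and draw independent uniform seeds $s_j\in\Sigma^{2^j}$ for $0\le j\le h$. Define
\[
y_{h+1}=x,\qquad y_j=\bigl(y_{j+1}\oplus G(s_j)\bigr)\,s_j\quad(j=h,\dots,0),
\]
where $G(s_j)$ is stretched to length $|y_{j+1}|$. The encoded block is $y_0$. It has length at most $b+2\sqrt b$, and the decoder removes the masks in the order $s_0,s_1,\dots,s_h$.

\begin{lemma}\label{lem:mask}
Let $d$ be a polynomial-time martingale, possibly with polynomial-use access to an oracle. There is a constant $c$ with the following property. Suppose that a block is appended to a fixed string $w$, giving total length $N$. Suppose also that, for some $j\le h$, circuits of size $N^c$ have advantage at most $N^{-2}$ against $G(s_j)$. Then with probability at least $1-2N^{-2}$, the capital stays at most $N^2\,4^{2^j}d(w)$ throughout the block.
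\end{lemma}

\begin{proof}
Fix all the seeds except $s_j$. The first $|y_{j+1}|$ bits of the block are then $G(s_j)$ masked by a fixed string. On uniform bits, $d$ would exceed $N^2d(w)$ with probability at most $N^{-2}$, by Kolmogorov's inequality. This event is decided by a circuit of size $N^c$, with $w$ and the relevant oracle bits built in. So its probability on the actual bits is at most $2N^{-2}$. Fewer than $2^{j+1}$ bits remain in the block, and each at most doubles the capital.
\end{proof}

\begin{theorem}\label{thm:sharp}
Suppose that an exponentially secure generator exists.
\begin{enumerate}
\item Some code lands in the class of sequences $R$ such that every polynomial-time martingale $d$ has $d(R\restr n)\le n^{O(1)}$. The exponent may depend on $d$.
\item There is an $X$ with the following property. If $X$ is computed from $R$ in polynomial time and use, then for every $c$ some polynomial-time martingale $d$ has $d(R\restr n)\geq n^c$ infinitely often.
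\end{enumerate}
\end{theorem}

\begin{proof}
For (1), cut $X$ into blocks of lengths $b_i=2^{2^i}$ and encode them with independent seeds. The decoder has use $O(n^2)$, and block $i$ ends at length $N=O(b_i)$. Fix $d$. For large $i$, Lemma~\ref{lem:mask} applies with $2^j=O(\log N)$. By the Borel--Cantelli lemma, almost surely all but finitely many blocks multiply the capital by at most $b_i^{O(1)}$. The product of these factors up to block $i$ is again $b_i^{O(1)}$. Every position $n$ in block $i$ has $n\geq b_{i-1}=\sqrt{b_i}$, which gives the bound.

For (2), seeds of length $O(\log n)$ fool circuits of size $n$ within $1/n$. Trying all the seeds gives $\cl{prBPP}=\cl{prP}$, so Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Polynomial-time dimension one}

A sequence $R$ has polynomial-time dimension one relative to $Z$ if $d(R\restr n)\le2^{o(n)}$ for every polynomial-time martingale $d$ with polynomial-use access to $Z$ (see \cite{Lutz}).

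\begin{theorem}[Impagliazzo and Luby \cite{IL}]\label{thm:IL}
Suppose that one-way functions do not exist, and let $f_n$ be a polynomial-time family of functions on $\poly(n)$-bit inputs. For infinitely many $n$, there is a polynomial-size randomized circuit $I$ such that, for uniform $a$, the pairs $(a,f_n(a))$ and $(I(f_n(a)),f_n(a))$ are within statistical distance $1/200$.
\end{theorem}

\begin{theorem}\label{thm:owf}
One-way functions exist if and only if there is a code whose decoder has use $n+o(n)$ and which, for every $Z$, lands in the sequences of polynomial-time dimension one relative to $Z$.
\end{theorem}

\begin{proof}
Suppose that one-way functions exist. Use nested masks with blocks of lengths $b_i=i$. The decoder has use $n+O(n^{3/4})$, and block $i$ ends at length $N=\Theta(i^2)$. For any fixed $d$ and all large $i$, Lemma~\ref{lem:mask} applies with $2^j=\Theta(N^{1/8})$. So almost surely, all but finitely many blocks add $O(i^{1/4})$ to $\log d$. Hence $\log d(R\restr n)\le O(n^{5/8})$.

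Conversely, suppose that one-way functions do not exist, and take a code with exponent $k$ and decoding use $n+o(n)$. Let $X$ and $\rho$ be uniform. For large $n$, put $N=2n$, $x=X\restr N^k$ and $Y=\Enc(X,\rho)\restr N$. Since $Y$ determines $X\restr n$, the Shannon entropies satisfy
\[
\sum_{i<N}H\bigl(Y[i]\;\big|\;x,\,Y\restr i\bigr)=H(Y\mid x)\le N-n=N/2 .
\]
Two independent bits, each equal to $1$ with probability $q$, differ with probability $2q(1-q)$. This is at most half the entropy of either bit. So if we predict $Y[i]$ by a fresh sample from its conditional distribution, the expected fraction of errors is at most $1/4$.

Apply Theorem~\ref{thm:IL} to the map $(x,\rho\restr N^k,i)\mapsto(x,i,Y\restr i)$. Here $i<N$ is sampled with negligible deviation from uniform. Running the encoder on the inverter's output gives a predictor. After fixing its coins, we get for infinitely many $N$ a polynomial-size circuit that predicts $Y[i]$ from $x$ and $Y\restr i$, with expected error fraction at most $0.26$. By Markov's inequality, with probability at least $1/3$ it makes at most $0.39N$ errors.

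Choose such lengths $N_1<N_2<\cdots$ with $N_t\le\sqrt{N_{t+1}}$. Let $Z$ store $X$, these lengths and these circuits, with the data for $N_t$ at positions polynomial in $N_t$. At each position $i$ with $\sqrt{N_t}\le i<N_t$, the martingale stakes a fifth of its capital on the prediction of circuit $t$. Elsewhere it does not bet. It runs in polynomial time relative to $Z$.

If circuit $t$ makes at most $0.39N_t$ errors and $t$ is large, then the capital at length $N_t$ is at least
\[
(1.2)^{0.6N_t}\,(0.8)^{0.4N_t}\geq2^{0.02N_t}.
\]
By Fatou's lemma, this happens for infinitely many $t$ with probability at least $1/3$ over $(X,\rho)$. By Fubini's theorem, for some fixed $X$ it happens with positive probability over $\rho$. For this $X$ and the corresponding $Z$, the code does not have the required property.
\end{proof}

\section{Open Problems}

\begin{itemize}
\item The code of Theorem~\ref{thm:key} has polynomial use, and we do not obtain use $n+o(n)$. Does $\cl{BPP}=\cl{EXP}$ imply the polynomial-time theorem with use $n+o(n)$, or can that version be refuted unconditionally?
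\item Is there an exact complexity-theoretic characterization of the polynomial-time theorem that does not need the assumption on $\cl{BPE}$ in Theorem~\ref{thm:exact}?
\item Does part (1) of Theorem~\ref{thm:sharp} follow from ordinary one-way functions?
\end{itemize}

\end{document}
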